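\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\loss}{loss}

\title{Exact Maximin Shares Can Require $n^{\Omega(1/\log\log n)}$\\ Disposals, Copies, or Units of Subsidy}
\author{Claude}
\date{Autonomous unpublished manuscript}

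\begin{document}
\maketitle

\begin{abstract}
We study how much must be discarded, copied, or paid so that $n$ additive agents all receive their exact maximin share (MMS). For every sufficiently large $n$, we construct an instance with at most $n^2$ chores, each costing at most $1$, in which every allocation exceeds the agents' shares by $n^{\Omega(1/\log\log n)}$ in total. This instance therefore requires that much subsidy, or that many disposals. In any all-but-one MMS allocation, the exceptional agent must drop that many chores to reach her share. The same lower bound holds for subsidies and extra copies with additive goods. In particular, none of these relaxations admits a polylogarithmic guarantee. The construction uses many agent types and a variant of the arithmetic Kakeya sets of Green and Ruzsa.
\end{abstract}

\section{Introduction}

The maximin share (MMS) of Budish~\cite{Budish} is a standard benchmark for dividing $m$ indivisible items among $n$ agents. An agent's share is the best guarantee she can obtain by forming $n$ bundles and accepting the worst one. Even for additive preferences, it may be impossible to meet all shares at once, whether the items are goods~\cite{KPW} or chores~\cite{ARSW}.

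\paragraph{Keeping the shares exact.}
Qiu, Wu, Zhang and Zhou~\cite{QWZZ} introduced \emph{all-but-one MMS} (AMMS) allocations of chores, in which a single agent bears the entire failure. They bounded her cost by $(n+1)^2/(4n)$ times her share for $n\ge5$. They also pointed out that one can restore exact MMS by paying this agent or by discarding some of her chores, and suggested studying subsidies and disposal.

Upper bounds for these relaxations have since improved quickly. For additive chores, Barman, Rammohan and Sethia~\cite{BRS} showed that $2m/11+n$ disposals suffice. Ma and Wu~\cite{MW} reduced this to $n-3$ for $n\ge4$ and asked how far the bound can fall. Lin, Wu and Zhou~\cite{LWZ} obtained $\tilde O(n^{3/4})$, both for disposals and for the total subsidy when each chore costs at most $1$. For additive goods, the analogue of disposal is making extra copies~\cite{ABE}, and $n-3$ copies suffice for $n\ge4$~\cite{MW}.

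There are reasons to hope for polylogarithmic bounds. A theorem of Feige and Grinberg~\cite{FG1} implies that, for goods, all but $O(\log^2 n)$ agents can receive their exact shares. Farhat~\cite{Farhat} showed that $O(\log n)$ copies suffice when every agent has an MMS partition into triples, and that $\Omega(\log^* n)$ copies can be necessary. This leads to the following question.
\begin{center}
\textit{Can exact MMS always be restored at the expense of polylogarithmically many items?}
\end{center}

\subsection{Our Results}

We show that the answer is no. Below, $c>0$ is an absolute constant and $n$ is any sufficiently large number of agents.

\smallskip\noindent
{\bf Result 1} (Theorem~\ref{thm:main}){\bf .}
{\em For additive chores, and also for additive goods, some instance with at most $n^2$ items and all item costs or values in $(0,1]$ requires a total subsidy of at least $n^{c/\log\log n}$ to achieve MMS.}

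\smallskip\noindent
{\bf Result 2} (Corollary~\ref{cor:main}){\bf .}
{\em In the chores instance, MMS requires at least $n^{c/\log\log n}$ disposals, and the exceptional agent of any AMMS allocation must drop at least that many chores to reach her share. In the goods instance, MMS requires at least $n^{c/\log\log n}$ extra copies.}
\smallskip

To our knowledge, these are the first superlogarithmic lower bounds for any of these quantities under additive preferences. They exceed $\exp((\log n)^{1-\eta})$ for every fixed $\eta>0$ and large $n$. For goods, they separate the number of agents who must go unserved, which is $O(\log^2 n)$, from the number of copies needed to serve them.

The construction has a parameter $k=n^{\Theta(1/\log\log n)}$ and $Q$ agent types. Each item has a common \emph{price}, which each type adjusts by a small \emph{surcharge}. Each type also has its own \emph{tokens}, which other types can only pack together with matching partner items. A type can release its tokens from their partners, but each release requires many agents of that type to take a special \emph{work} bundle. The item supply forces a constant fraction of all agents to work. Yet each type has only enough agents to release $k$ tokens, while released tokens can be placed without loss only in batches of $2k$. Thus $\Theta(kQ)$ tokens are stranded. Each causes a loss of order $g$, the spacing of the token prices. We arrange that $Qg=\Theta(k^{-1/2})$, so the total loss is $\Omega(\sqrt k)$.

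The main difficulty is that bundles contain many items. A combination of stranded tokens could imitate the price of another type's token and take its place. To prevent this, we give each type its own \emph{filler} items. They shift the prices of the relevant combinations into one sparse set, which all token prices avoid.

\subsection{Related Works}

For additive chores, $13/11$-MMS allocations always exist~\cite{HS}, and the ratio tends to $1$ as $n$ grows~\cite{LLTWZ}. Lin, Wu and Zhou~\cite{LWZ} improved the AMMS ratio to $\tilde O(n^{2/3})$. The preprint~\cite{Ord} records that the best ordinal guarantee for chores is $1$-out-of-$(n-\Theta(\log n))$. These results measure error in shares or bundles, whereas we measure it in single items. For goods, $O(m\log^2 n/n)$ copies suffice~\cite{FG1}, so a superpolylogarithmic lower bound needs large bundles.

Perturbing a common valuation is the standard way to construct MMS counterexamples~\cite{KPW,FST,FG2}. The closest earlier lower bound is Farhat's~\cite{Farhat}, which adapts the competing trees from OpenAI's work on bin packing~\cite{OpenAI}. We do not use those trees. Our Lemma~\ref{lem:kakeya} follows an idea of Green and Ruzsa~\cite[Section~5]{GR}: a set containing progressions of every difference can be made sparse by saving a constant factor modulo each of many primes. They use the squaring map. We use a random $0/1$-valued map, because the set must stay sparse when several further fillers are added. Observation~\ref{obs:code} uses Behrend's convexity argument~\cite{Behrend}.

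\section{Preliminary}

There are $n$ agents and a finite set $M$ of items. Agent $i$ has a nonnegative additive function $c_i$, which is a cost for chores and a value for goods. We treat both settings together by putting $\eps=+1$ for chores and $\eps=-1$ for goods. An allocation $\bX=(X_1,\dots,X_n)$ is a partition of $M$. We write $[Q]=\{1,\dots,Q\}$ and $x^+=\max\{x,0\}$, and use $\|\cdot\|$ for the $\ell_1$-norm.

\begin{definition}[MMS]
For chores, $\MMS_i=\min_{\bX}\max_j c_i(X_j)$. For goods, $\MMS_i=\max_{\bX}\min_j c_i(X_j)$. Agent $i$ is satisfied by a bundle $B$ if $\eps(c_i(B)-\MMS_i)\le0$. An allocation is AMMS if at most one agent is unsatisfied.
\end{definition}

\begin{definition}[Subsidy]
The subsidy required by $\bX$ is $\sum_{i}\bigl(\eps(c_i(X_i)-\MMS_i)\bigr)^+$.
\end{definition}

When chores are discarded or goods are copied, the shares are still computed from $M$.

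\begin{observation}\label{obs:convert}
Suppose that $c_i(e)\le1$ for all $i$ and $e$. If all agents can be satisfied with $D$ disposals of chores, or with $D$ extra copies of goods, then some allocation requires subsidy at most $D$.
\end{observation}
\begin{proof}
For chores, assign the discarded chores arbitrarily. For goods, take back the extra copies and assign any unused goods arbitrarily. Each of the $D$ items changes one agent's total by at most $1$.
\end{proof}

Throughout, $k$ is a sufficiently large integer, $L=2000k$, and all implicit constants are absolute.

\section{A Sparse Kakeya-Type Set}

Let $T=\{a+La' : a,a'\in\bZ,\ |a|,|a'|\le42\}$. An integer pair $(j,\nu)$ with $|j|\le4L$ and $|\nu|\le4L^2$ is \emph{admissible} if $j=0$ or $\nu\notin T-T$. For a squarefree integer $P$, define
\begin{align*}
\cB&=\{\beta\in\{0,\dots,P-1\} : \beta\bmod q\in\{0,1\}\text{ for every prime }q\mid P\},\\
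\cT&=\{\tau\in\bZ : \tau\in T+q\bZ\text{ for every prime }q\mid P\}.
\end{align*}

\begin{lemma}\label{lem:kakeya}
There are a squarefree $P=k^{O(\log\log k)}$, coprime to $(L-1)L(L+1)$, and a map $\xi:\bZ_P\to\cB$ such that the sets
\[
K_{j,\nu}=\{jy+\nu\,\xi(y)+\tau \bmod P : y\in\bZ_P,\ \tau\in\cT\}
\]
satisfy $\sum_{(j,\nu)\text{ admissible}}|K_{j,\nu}|\le k^{-11}P$.
\end{lemma}
\begin{proof}
Let $P$ be the product of the $d=\lceil C_0\log k\rceil$ smallest primes that exceed $4|T|$ and do not divide $(L-1)L(L+1)$, where $C_0$ is a large constant. These lie among the first $O(\log k)$ primes, so $P=k^{O(\log\log k)}$. For each such prime $q$, independently choose a uniformly random function $\xi_q:\bZ_q\to\{0,1\}$. Define $\xi$ by $\xi(y)\equiv\xi_q(y\bmod q)\pmod q$.

Fix an admissible pair. By the Chinese remainder theorem, $K_{j,\nu}$ is contained in the product of the sets
\[
K^q=\{jy+\nu\,\xi_q(y)+t \bmod q : y\in\bZ_q,\ t\in T\}.
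\]
If $q\mid j$, then $|K^q|\le2|T|\le q/2$. Suppose instead that $q\nmid j$ and $\nu\notin T-T+q\bZ$. A residue $r$ is missing from $K^q$ whenever $\xi_q$ equals $1$ on $j^{-1}(r-T)$ and equals $0$ on $j^{-1}(r-\nu-T)$. These two sets are disjoint, so this has probability at least $4^{-|T|}$. In both cases, $\mathbb E|K^q|\le(1-4^{-|T|})q$.

The remaining primes occur only when $j\ne0$. Each divides one of the nonzero integers $\nu-t+t'$ with $t,t'\in T$, all of which have absolute value at most $k^3$. There are at most $3|T|^2\log_2k$ such primes. Since $|T|$ is a constant, independence gives
\[
\mathbb E|K_{j,\nu}|\le(1-4^{-|T|})^{\,d-3|T|^2\log_2k}\,P\le k^{-15}P
\]
when $C_0$ is large. Summing over the at most $k^4$ admissible pairs proves the lemma.
\end{proof}

\section{The Hard Instance}

Fix $P$ and $\xi$ from Lemma~\ref{lem:kakeya}. The three main scales are
\[
g=k^{-30}/P,\qquad R=10kg,\qquad \Delta=100R.
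\]
Note that $R/L=g/200$ and $P\Delta=1000k^{-29}$. Let $\Gamma$ be the set of multiples of $g$ in $[0,\omega)$, where $\omega$ is the largest multiple of $P\Delta$ not exceeding $k^{-1/2}$. Put
\[
Q=8\lfloor|\Gamma|/16\rfloor,\qquad F=4Q,\qquad J=kQ/8,\qquad h=\lceil11\log_2Q\rceil.
\]
Then $Qg=\Theta(k^{-1/2})$, $Q\ge(L+1)P$, and $Q=k^{O(\log\log k)}$.

Given a large $n$, take $k=\lfloor n^{c_0/\log\log n}\rfloor$, where the constant $c_0>0$ is small enough that $2FJ2^{2h}\le n$. Define the integer $H\ge2h$ by
\begin{equation}\label{eq:n}
2FJ2^H\le n<4FJ2^H.
\end{equation}
Thus $H=O(\log^2k)$. Divide the agents as evenly as possible into $Q$ types.

\subsection{Colors and Patterns}

Every item has one of the following \emph{colors}, where $s\in\{+,-\}$.
\begin{itemize}
\item \emph{Tokens} have colors $a_l^s$ for $0\le l\le H$ and $\bar a_l^s$ for $0\le l<H$. A token is \emph{wide} if its level $l$ is at most $h$, and \emph{narrow} otherwise. Each token has an index $v\in[Q]$.
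\item \emph{Tiny items} have colors $t^s$, and each has an index $v\in[Q]$.
\item \emph{Fillers} have colors $b,\bar b,z,\bar z$, and each has an index $\beta\in\cB$.
\item \emph{Plain items} have color $o$.
\item \emph{Labels} have one color for each labeled pattern in Table~\ref{tab:patterns}.
\end{itemize}

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Pattern & Listed contents & Surcharge of its label\\
\midrule
wide pair $(l\le h,\ s)$ & $a_l^s+\bar a_l^s+L\,b+z$ & no label\\
narrow pair $(h<l<H,\ s)$ & $a_l^s+\bar a_l^s$ & $0.8R$\\
dump $(s)$ & $a_H^s+F\,t^s$ & $0.8R$\\
filler pair (two patterns) & $b+\bar b$, or $z+\bar z$ & $0.1R$\\
batch & $k\,a_0^++k\,a_0^-$ & $0.8R$\\
link $(l<H)$ & $\bar a_l^++\bar a_l^-+2a_{l+1}^++2a_{l+1}^-$ & see Section~\ref{sec:surcharge}\\
work & $t^++t^-$ & see Section~\ref{sec:surcharge}\\
mirror & $L\,\bar b+\bar z$ & $0$\\
\bottomrule
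\end{tabular}
\caption{The patterns. Each choice of $l$ and $s$ gives a separate pattern. Every pattern except a wide pair also contains its label and a fixed number of plain items.}
\label{tab:patterns}
\end{table}

Each non-tiny color has a \emph{base price} $\pi$, with $\pi(o)=1$. The \emph{free parameters} are $\pi(b)\in[2,3)$, a number $\psi\in[4,5)$, and base prices in $[1,2)$ for $\bar b,z,\bar z$, every $a_l^s$, and every narrow $\bar a_l^s$. Set
\[
\pi(\bar a_l^s)=\psi-\pi(a_l^s)\quad(l\le h),\qquad \mu=L\pi(b)+\pi(z)+\psi.
\]
In a labeled pattern, the listed non-tiny contents have total base price at most $\mu-1$. Write the amount missing from $\mu$ as a nonnegative integer plus a number in $[1,2)$. The integer is the pattern's number of plain items, and the other number is the base price of its label.

The \emph{shape} $\bm$ of a bundle records its number of items of each non-tiny color, and $\pi(\bm)$ is their total base price. The shape of every pattern has base price $\mu$. Call the eight colors $o,b,\bar b,z,\bar z,a_0^+,a_0^-$ and the mirror label \emph{cheap}. Let $\cS$ be the set of shapes with at most $4L$ items, at most $42$ of which have a non-cheap color. There are $O(H)$ colors, so $|\cS|\le k^9$.

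\begin{lemma}\label{lem:generic}
The free parameters can be chosen so that every $\bm\in\cS$ that is not the shape of a pattern satisfies $|\pi(\bm)-\mu|\ge k^{-10}$. If such a shape has at least $L-84$ items of color $b$, then moreover $|\pi(\bm)-\mu|\ge k^{-1/3}$.
\end{lemma}
\begin{proof}
Choose the free parameters independently and uniformly. Fix $\bm\in\cS$, and let $r$ be its number of labels. Delete the plain items, and subtract each label together with the listed non-tiny contents of its pattern. Call the resulting integer vector $\bm'$. Then
\[
\pi(\bm)-\mu\equiv\pi(\bm')-(1-r)\mu\pmod1,
\]
and the right side is a fixed integer linear form in the free parameters.

Suppose that this form is identically zero. Comparing coefficients gives $\bm'(b)=(1-r)L$ and $\bm'(z)=1-r$. It also gives $\bm'(a_l^s)=\bm'(\bar a_l^s)$ for $l\le h$, with these common values summing to $1-r$, and shows that all other entries vanish. A labeled pattern has at most one $b$, so $(1-r)L\ge-r$ and hence $r\le1$. No labeled pattern contains both token colors of a wide pair, so the common values are nonnegative. Therefore $\bm'=0$ if $r=1$, and $\bm'$ is a wide pair if $r=0$. Thus $\bm$ agrees with a pattern except possibly in its number of plain items. If that number differs, then $|\pi(\bm)-\mu|\ge1$.

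If the form is nonzero, it is uniformly distributed modulo $1$. The first assertion therefore fails with probability at most $2k^{-10}|\cS|=o(1)$. For the second, a shape with at least $L-84$ items of color $b$ has base price above $\mu+1$ unless it has at most $L+4$ such items and at most $260$ others. There are only $H^{O(1)}$ shapes of the latter kind, so the failure probability is at most $k^{-1/3}H^{O(1)}=o(1)$.
\end{proof}

\subsection{Prices}

We next choose a token position $x_u$ and a filler index $\beta_u$ for each type $u$.

\begin{lemma}\label{lem:positions}
There are distinct $x_1,\dots,x_Q\in\Gamma$ and indices $\beta_1,\dots,\beta_Q\in\cB$ such that the following hold for all $u,v\in[Q]$ and all $\alpha=\eps(\pi(\bm)-\mu)$ with $\bm\in\cS$.
\begin{enumerate}
\item[(a)] $|\alpha+jx_u|>k^{-20}$ for all integers $j$ with $0<|j|\le4L$.
\item[(b)] $|\alpha\pm x_v+jx_u+\Delta(\nu\beta_u+\tau)|>\Delta$ for both signs, all admissible $(j,\nu)$, and all $\tau\in\cT$.
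\end{enumerate}
\end{lemma}
\begin{proof}
For $x\in\Gamma$, put $y(x)=\lfloor x/\Delta\rfloor$ and $\beta(x)=\xi(y(x)\bmod P)$. We delete unsuitable points from $\Gamma$. For each $\alpha$ and $j$, at most $3k^{-20}/g$ points violate (a). This removes $O(k^{-10}/g)=o(|\Gamma|)$ points in total.

Next delete every $x'\in\Gamma$ for which
\[
|\alpha\pm x'+jx+\Delta(\nu\beta(x)+\tau)|\le\Delta
\]
for some $x\in\Gamma$ and some choice of the parameters in (b). For such a point, the integer
\[
\lfloor\alpha/\Delta\rfloor\pm y(x')+\bigl(jy(x)+\nu\beta(x)+\tau\bigr)
\]
has absolute value at most $4L+3$, and the term in parentheses lies in $K_{j,\nu}$ modulo $P$. By Lemma~\ref{lem:kakeya}, the number of possible residues of $y(x')$ is at most $2k^9(8L+7)k^{-11}P=o(P)$. The residues $y(x')\bmod P$ are equally distributed over $\Gamma$, so again only $o(|\Gamma|)$ points are removed. Choose any $Q$ survivors and set $\beta_u=\beta(x_u)$.
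\end{proof}

Narrow tokens and tiny items use the integers $Y_v=3F^2Q^3+v+2FQv^2$ for $v\in[Q]$. They are distinct and at most $Y=4F^2Q^3$.

\begin{observation}\label{obs:code}
If $\sum_{i=1}^F\pm Y_{v_i}=FY_v$, then $v_i=v$ for every $i$.
\end{observation}
\begin{proof}
With a minus sign, the sum is less than $(F-1)(3F^2Q^3+3FQ^3)<FY_v$. So all signs are positive and $\sum_i(v_i-v)+2FQ\sum_i(v_i^2-v^2)=0$. The first sum has absolute value below $FQ$, so both sums vanish. Hence $\sum_i(v_i-v)^2=0$.
\end{proof}

Define
\[
w_l=g2^{-l},\qquad w_*=\frac{w_H}{F},\qquad \sigma=\frac{R}{10F},\qquad
\theta=\begin{cases}800FYw_H&\text{for chores},\\ 1.5\,\sigma&\text{for goods}.\end{cases}
\]
Since $FY=O(Q^6)$ and $2^h\ge Q^{11}$, we have $FYw_h=o(\sigma)$. In both settings, therefore,
\begin{equation}\label{eq:theta}
800FYw_H\le\theta\le1.5\,\sigma.
\end{equation}

Each indexed item has an \emph{offset}, given below. A barred item has the opposite offset to the corresponding unbarred item. Labels and plain items have offset $0$.
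\begin{center}
\begin{tabular}{c|ccccc}
Item & wide $a_l^s(v)$ & narrow $a_l^s(v)$ & $t^s(v)$ & $b(\beta)$ & $z(\beta)$\\
\hline
Offset & $s\,x_v$ & $s\,8Fw_lY_v$ & $-s\,8w_HY_v$ & $\Delta\beta$ & $-L\Delta\beta$
\end{tabular}
\end{center}
The \emph{price} $p(e)$ of an item is its base price plus $\eps$ times its offset, with $\theta$ in place of the base price for a tiny item. We further subtract $F\theta$ from the price of each dump label and $2\theta$ from that of each work label. All prices are positive, and non-tiny prices lie in $[0.9,4.1]$. A bundle following a pattern has price exactly $\mu$ if its tokens and tiny items share one index and its fillers share one index.

\subsection{Surcharges}\label{sec:surcharge}

An agent of type $u$ has the additive function
\[
c_u(e)=p(e)+\eps\,\varphi_u(e),
\]
where the \emph{surcharge} $\varphi_u$ is defined as follows. Tokens and tiny items of index $u$, and fillers of index $\beta_u$, are \emph{own} items. The other indexed items are \emph{foreign}. Plain items have surcharge $0$. Indexed items other than wide tokens have these surcharges:
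\begin{center}
\begin{tabular}{c|cccccc}
 & $b$ & $\bar b$ & $z$ & $\bar z$ & narrow token of level $l$ & tiny item\\
\hline
Own & $-R/L$ & $R/L$ & $0$ & $0$ & $0.1R-w_l$ & $\sigma-w_*$\\
Foreign & $0.8R$ & $0.1R$ & $0.8R$ & $0.1R$ & $0.1R$ & $\sigma$
\end{tabular}
\end{center}

Replacing an own $b$ or $z$ by a foreign one changes the offset by an element of
\[
Z_u=\{\Delta(\beta-\beta_u),\ -L\Delta(\beta-\beta_u) : \beta\in\cB\setminus\{\beta_u\}\}.
\]

\begin{observation}\label{obs:shifts}
The elements of $Z_u$ are nonzero multiples of $\Delta$, and no two of them sum to zero.
\end{observation}
\begin{proof}
A zero sum gives $\beta,\beta'\in\cB\setminus\{\beta_u\}$ with either $\beta+\beta'=2\beta_u$ or $\beta-\beta_u=L(\beta'-\beta_u)$. Take a prime $q\mid P$ with $\beta'\not\equiv\beta_u\pmod q$. The first equation fails modulo $q$, since all three residues lie in $\{0,1\}$ and $q>2$. The second would give $L\equiv0$ or $\pm1\pmod q$, contrary to the choice of $P$.
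\end{proof}

For a wide color $\gamma$, let $\bar\gamma$ be the other token color in its wide pair. Put $f_\gamma=g$ if $\gamma\in\{a_0^+,a_0^-\}$, and $f_\gamma=0.1R$ otherwise. For real $d$, define
\begin{align*}
D_\gamma(d)&=\mathbf 1[d\le0]\,\bigl(R-f_\gamma-|d|/2\bigr)^++\sum_{\zeta\in Z_u}\bigl(0.3R-|d-\zeta|/2\bigr)^+,\\
\Phi_\gamma(d)&=\begin{cases}f_\gamma&\text{if }d=0,\\ R-D_\gamma(d)+D_{\bar\gamma}(-d)&\text{if }d\ne0.\end{cases}
\end{align*}
The \emph{displacement} of a wide token is its offset minus the offset of the own token of the same color. A token of color $\gamma$ and displacement $d$ has surcharge $\Phi_\gamma(d)$. It is a \emph{home} token if $-2R\le d\le0$.

By Observation~\ref{obs:shifts}, the summands in the definition of $\Phi_\gamma$ have disjoint supports away from $0$. So $\Phi_\gamma$ is $\frac12$-Lipschitz on $(-\infty,0]$ and on $(0,\infty)$, with an upward jump just after $0$. We record the resulting properties.
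\begin{enumerate}
\item[(W1)] $\Phi_\gamma(d)+\Phi_{\bar\gamma}(-d)=2R$ for $d\ne0$.
\item[(W2)] $\Phi_\gamma(d')\ge\Phi_\gamma(d)-(d'-d)/2$ for $d'\ge d$.
\item[(W3)] $\Phi_\gamma(d)=\min\{R,f_\gamma+|d|/2\}$ for $d\in[-2R,0]$, and $\Phi_\gamma(d)\ge0.7R$ otherwise.
\item[(W4)] $\Phi_\gamma(d)\ge1.3R-|d+\zeta|/2$ for all $d$ and all $\zeta\in Z_u$.
\end{enumerate}
A wide token is \emph{near} if its displacement is within $2R$ of some $\zeta\in\{0\}\cup Z_u\cup(-Z_u)$, and \emph{far} otherwise. A far token has surcharge exactly $R$. For a near token, (W3) shows that $|d-\zeta|$ is at most three times its surcharge.

Finally, labels have the surcharges in Table~\ref{tab:patterns}. For link and work labels, choose the surcharge so that the pattern has total surcharge $R$ when all its indexed items are own. These label surcharges are at least $0.4R$. Batches and mirrors made of own items also have total surcharge exactly $R$.

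Every $c_u(e)$ lies in $(0,5]$. For tiny goods, positivity holds because their prices are at least $0.99\,\theta>\sigma$.

\subsection{The Items and the Agents' Partitions}

For each type $u$, form the following bundles according to Table~\ref{tab:patterns}.
\begin{enumerate}
\item Using own items, form $Q/8$ batches, $J2^l$ links at each level $l<H$, and $FJ2^H$ work bundles.
\item For each $v\ne u$, each sign $s$ and each level $l\le H$, form $J2^l$ bundles whose tokens and tiny items have index $v$. They are wide pairs with own fillers if $l\le h$, narrow pairs if $h<l<H$, and dumps if $l=H$. Let $A\le4QJ2^h$ be the total number of wide pairs.
\item Form $A$ mirrors of own fillers. For each $\beta\ne\beta_u$ in $\cB$, form $LA$ filler pairs $b+\bar b$ and $A$ filler pairs $z+\bar z$ of index $\beta$.
\end{enumerate}
Step 3 forms at most $|\cB|(L+1)A\le QA\le J2^H$ bundles. Hence there are at most $(4(Q-1)+3)J2^H\le FJ2^H$ bundles other than work bundles. By~\eqref{eq:n}, the total is at most $n$. Bring it to $n$ by adding copies of one fixed narrow pair whose two tokens have index $1$.

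\begin{lemma}\label{lem:partition}
The multiset $M$ of items in these $n$ bundles does not depend on $u$. Each bundle has price $\mu$ and has surcharge at most $R$ for type $u$.
\end{lemma}
\begin{proof}
Each pattern is used a number of times independent of $u$, which settles the labels and plain items. Before the final padding, every index $v\in[Q]$, including $u$, occurs $J2^l$ times in each token color of level $l$ and $FJ2^H$ times in each tiny color. Every $\beta\in\cB$ occurs $LA$ times in each of $b,\bar b$ and $A$ times in each of $z,\bar z$.

The offsets cancel in every bundle, so its price is $\mu$. The wide pairs have surcharge $2R-R=R$ by (W1). The remaining bundles have surcharge at most $R$ by the choice of the label surcharges.
\end{proof}

This $M$ is the item set of the instance. Each bundle above has at most $4L+F\le n$ items, so $|M|\le n^2$. Lemma~\ref{lem:partition} gives
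\begin{equation}\label{eq:shares}
p(M)=n\mu,\qquad \MMS_i\le\mu+R\ \text{ for chores},\qquad \MMS_i\ge\mu-R\ \text{ for goods}.
\end{equation}

\section{\texorpdfstring{An $n^{\Omega(1/\log\log n)}$}{A} Lower Bound for Chores and Goods}

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following holds for every sufficiently large $n$, both for chores and for goods. There is an additive instance with $n$ agents, at most $n^2$ items, and $0<c_i(e)\le1$ for all $i$ and $e$, in which every allocation requires a subsidy of at least $n^{c/\log\log n}$.
\end{theorem}

\begin{corollary}\label{cor:main}
In these instances, satisfying every agent requires at least $n^{c/\log\log n}$ disposals of chores or extra copies of goods. In every AMMS allocation of the chores instance, the unsatisfied agent must drop at least $n^{c/\log\log n}$ chores to become satisfied.
\end{corollary}

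The corollary follows from the theorem and Observation~\ref{obs:convert}. To prove the theorem, we first state a lemma about a single bundle. For a bundle $B$ held by an agent of type $u$, write $\varphi(B)=\varphi_u(B)$ and
\begin{gather*}
\delta(B)=\eps(p(B)-\mu),\qquad \ex(B)=\bigl(\delta(B)+\varphi(B)-R\bigr)^+,\\
\loss(B)=|\delta(B)|+\bigl(\varphi(B)-R\bigr)^+.
\end{gather*}
By~\eqref{eq:shares}, this agent requires a subsidy of at least $\ex(B)$. We call $B$ \emph{tame} if $|\delta(B)|\le10R$ and $\varphi(B)\le1.01R$.

To track released tokens, give each item a \emph{charge} $\kappa(e)$ in the space with basis $\be_0,\be_1,\dots,\be_Q$:
\[
\kappa(a_l^s(v))=w_l\be_v,\quad \kappa(\bar a_l^s(v))=-w_l\be_v,\quad \kappa(t^s(v))=-w_*\be_v,\quad \kappa(\text{work label})=2w_*\be_0.
\]
All other items have charge $0$, and charges add over bundles. The \emph{intended charge} of $B$ is
\[
\kappa^*(B)=\begin{cases}
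2kg\,\be_u&\text{if $B$ is tame and has the shape of a batch},\\
2w_*(\be_0-\be_u)&\text{if $B$ is tame and has the shape of a work bundle},\\
0&\text{otherwise}.
\end{cases}
\]
For chores, let $\chi(B)=43F\theta$ if $B$ contains an item of color $b$ or $z$. In all other cases, including all bundles of goods, let $\chi(B)=0$.

\begin{lemma}\label{lem:local}
There is an absolute constant $C$ such that, for every type and every bundle $B$,
\begin{align}
\delta(B)^+&\le4\ex(B)+\chi(B),\label{eq:L1}\\
\|\kappa(B)-\kappa^*(B)\|&\le C\bigl(\loss(B)+\chi(B)\bigr).\label{eq:L2}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an allocation $\bX$ and put $E=\sum_i\ex(X_i)$. There are at most $QA$ items of colors $b$ and $z$. For chores, $F\theta=O(Q^7g2^{-H})$ and $Jg\le Q$, so
\[
\sum_i\chi(X_i)\le43F\theta\cdot4Q^2J2^h=O(Q^{10}2^{h-H})\le1.
\]
For goods this sum is zero. Since $\sum_i\delta(X_i)=0$ by~\eqref{eq:shares}, inequality~\eqref{eq:L1} gives $\sum_i|\delta(X_i)|\le8E+2$. Also $(\varphi(B)-R)^+\le\ex(B)+|\delta(B)|$, so $\sum_i\loss(X_i)\le17E+4$. By~\eqref{eq:L2},
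\begin{equation}\label{eq:global}
\Bigl\|\kappa(M)-\sum_i\kappa^*(X_i)\Bigr\|\le C(17E+5).
\end{equation}

We now bound the left side from below. In the partition of a type other than $v$, all tokens and tiny items of index $v$ lie in pairs and dumps, which have charge zero. Thus only the $FJ2^H$ work labels contribute to $\kappa(M)$, and $\kappa(M)=2Jg\,\be_0$.

Among the agents of type $u$, let $N_u$ and $N'_u$ be the numbers holding tame bundles of work shape and of batch shape, respectively. By~\eqref{eq:n}, there are at most $4FJ2^H/Q$ agents of this type. Hence $2w_*N_u\le8Jg/Q=kg$. Because $N'_u$ is an integer, it follows that
\[
|2kgN'_u-2w_*N_u|\ge2w_*N_u.
\]
The left side of~\eqref{eq:global} is therefore at least
\[
\Bigl(2Jg-2w_*\sum_uN_u\Bigr)+\sum_u2w_*N_u=2Jg=\frac{kQg}{4}=\Omega(\sqrt k).
\]
So $E=\Omega(\sqrt k)$. Dividing all costs or values by $5$ and recalling that $k=\lfloor n^{c_0/\log\log n}\rfloor$ completes the proof.
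\end{proof}

It remains to prove Lemma~\ref{lem:local}. Fix a type $u$ and a bundle $B$, and abbreviate $\delta=\delta(B)$ and $\varphi=\varphi(B)$. The \emph{weight} of an item is $\|\kappa(e)\|$, and $\wt(B)$ is the total weight of $B$. Every item of positive weight has surcharge at least its weight.

\subsection{The Shapes of Tame Bundles}

Only own items of color $b$ have negative surcharge. Since all prices are positive and $\mu\le L\pi(b)+7$, the bundle has at most $L+4+|\delta|$ items of color $b$. The sum $\varphi_+$ of its positive surcharges thus satisfies
\begin{equation}\label{eq:positive}
\wt(B)\le\varphi_+\le\varphi+1.01R+g|\delta|.
\end{equation}

Suppose that $B$ is tame, so that $\varphi_+\le2.1R$. A non-tiny item has surcharge at least $R/20$ unless it is plain, a mirror label, an own filler, or a home token of color $a_0^\pm$. Hence $B$ has at most $42$ other non-tiny items. It has at most $4L$ non-tiny items in all, so its shape belongs to $\cS$. It has at most two far tokens. It also has at most $42F$ tiny items, whose total price is at most $43F\theta\le6.5R$ by~\eqref{eq:theta}.

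\begin{lemma}\label{lem:shape}
If $B$ is tame and does not have the shape of a pattern, then $\varphi-R\ge\wt(B)/400$.
\end{lemma}
\begin{proof}
Let $\bm$ be the shape of $B$, and put $\alpha=\eps(\pi(\bm)-\mu)$. We expand $\delta$ as
\begin{equation}\label{eq:expand}
\delta=\alpha+\sum_{\text{far tokens}}(\pm x_v)+jx_u+\Delta(\nu\beta_u+\tau)+\mathrm{err},\qquad|\mathrm{err}|\le20R,
\end{equation}
with the terms defined as follows.
\begin{itemize}
\item The offset of a near token is $\pm x_u+\zeta+(d-\zeta)$, with $\zeta$ as in the definition of a near token. The terms $\pm x_u$ sum to $jx_u$, where $|j|\le4L$.
\item The offsets of own fillers sum to $\Delta\nu\beta_u$, where $|\nu|\le4L^2$. Here $\nu=\nu_0-L\nu_1$, where $\nu_0$ is the number of own $b$'s minus the number of own $\bar b$'s, and $\nu_1$ is the same difference for $z$ and $\bar z$.
\item The offsets of foreign fillers and the nonzero terms $\zeta$ sum to $\Delta\tau$. There are at most $42$ summands. After division by $\Delta$, each is congruent to $0$, $\pm1$ or $\pm L$ modulo every prime factor of $P$. Hence $\tau\in\cT$.
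\item The error consists of the terms $d-\zeta$ (at most $6.3R$ in total), the tiny prices (at most $6.5R$), the reductions in label prices (at most $42F\theta\le6.3R$), and the narrow offsets ($o(R)$).
\end{itemize}

If $\nu_0\ge L-84$, the price of $B$ leaves room for only $O(1)$ wide tokens. All filler offsets together are $O(L^2P\Delta)=O(k^{-27})$, so $|\alpha|=O(k^{-1/2})$. This contradicts Lemma~\ref{lem:generic}. Hence $\nu_0<L-84$.

The own $b$'s and $\bar b$'s have total surcharge $-\nu_0R/L$. Let $S\ge0$ be the total surcharge of all items other than these and the far tokens. We distinguish three cases.

\emph{No far token.} Then~\eqref{eq:expand} gives $|\alpha+jx_u|=O(k^{-27})$. This contradicts Lemma~\ref{lem:generic} if $j=0$, and Lemma~\ref{lem:positions}(a) otherwise.

\emph{One far token.} Since $|\delta|+|\mathrm{err}|<\Delta$, Lemma~\ref{lem:positions}(b) shows that $(j,\nu)$ is not admissible. Thus $j\ne0$ and $\nu\in T-T$. The latter puts $\nu_0$ within $84$ of a multiple of $L$, so $\nu_0\le84$. The former shows that $B$ contains a near token, so $S\ge g$. Then $\wt(B)\le g+S\le2S$, and
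\[
\varphi-R\ge S-84R/L=S-0.42g\ge S/2\ge\wt(B)/4.
\]

\emph{Two far tokens.} Now $\wt(B)\le2g+S$, whereas $\varphi-R=R-\nu_0R/L+S\ge g/200+S$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

Inequality~\eqref{eq:L1} holds whenever $\delta\le0$ or $R-\varphi\le\frac34|\delta|$. In particular, it holds whenever $\varphi\ge R$.

Suppose first that $B$ is not tame. Then $\loss(B)\ge R/100$, so~\eqref{eq:positive} gives $\wt(B)=O(\loss(B))$, which proves~\eqref{eq:L2}. For~\eqref{eq:L1}, only the case $\delta>10R$ needs checking. There~\eqref{eq:positive} gives $R-\varphi\le2.01R+g\delta\le\frac34\delta$.

If $B$ is tame but does not have the shape of a pattern, both inequalities follow from Lemma~\ref{lem:shape}. We may therefore assume that $B$ is tame and has the shape of a pattern. Its indices and its tiny items are still arbitrary.

\paragraph{Case 1: a batch, link, or mirror.}
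If all indexed items are own and there are no tiny items, then $\varphi=R$ and $\kappa(B)=\kappa^*(B)$. For links, this uses $2w_l=4w_{l+1}$. Replacing an own item by a foreign one changes the charge by at most twice its weight and raises the surcharge by at least half its weight. For wide tokens, the latter follows from (W3), since a foreign token has $|d|\ge g$. Adding a tiny item raises the surcharge by at least its weight. Hence $\varphi-R\ge\|\kappa(B)-\kappa^*(B)\|/4$, which proves both inequalities.

\paragraph{Case 2: a narrow pair, dump, or work bundle.}
Let $r$ be the number of tiny items in $B$, and let $r_0\in\{0,F,2\}$ be the number listed in its pattern. The definitions give
\[
|\varphi-R-(r-r_0)\sigma|\le\wt(B),\qquad \|\kappa(B)-\kappa^*(B)\|\le3\wt(B).
\]
\begin{itemize}
\item Suppose that $r>r_0$. Since $\wt(B)\le2w_h+43w_H\le\sigma/2$, we have $\varphi-R\ge\wt(B)$, and both inequalities follow.

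\item Suppose that $r<r_0$, so the pattern is a dump or a work bundle. By~\eqref{eq:theta}, $\wt(B)\le2w_H\le\theta/100$, and the offsets sum to at most $16FYw_H\le\theta/50$ in absolute value. Thus $|\delta+\eps(r_0-r)\theta|\le\theta/50$. This gives $|\delta|\ge\wt(B)$ and hence~\eqref{eq:L2}. For chores, $\delta<0$. For goods, $\sigma=2\theta/3$, so
\[
R-\varphi\le0.68(r_0-r)\theta\le\tfrac34\delta.
\]
In both settings~\eqref{eq:L1} holds.

\item Suppose that $r=r_0$ and the pattern is a work bundle. Then $\varphi-R$ equals $w_*$ times the number of foreign tiny items, which is at least $\|\kappa(B)-\kappa^*(B)\|/2$. Both inequalities follow.

\item Suppose that $r=r_0$ and the pattern is a narrow pair of level $l$, or a dump, for which we put $l=H$. Then $\wt(B)=2w_l$ and $\delta$ is a multiple of $8w_l$. If $\delta=0$, all indices agree, because the $Y_v$ are distinct and by Observation~\ref{obs:code}. Then $\kappa(B)=0$ and there is nothing to prove. Otherwise $|\delta|\ge4\wt(B)\ge4(R-\varphi)$, which gives both inequalities.
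\end{itemize}

\paragraph{Case 3: a wide pair or a filler pair.}
Let $B^\circ$ be $B$ without its tiny items, and write $\delta^\circ=\delta(B^\circ)$ and $\varphi^\circ=\varphi(B^\circ)$. We have $|\delta^\circ|\le17R$. We first show that
\begin{equation}\label{eq:core}
\varphi^\circ-R\ge-\delta^\circ/2\ \text{ if }\delta^\circ>0,\qquad\text{and}\qquad\|\kappa(B^\circ)\|\le2\loss(B^\circ).
\end{equation}
For a filler pair, $\delta^\circ$ is a multiple of $\Delta$, so $\delta^\circ=0$. Its charge is also zero, and~\eqref{eq:core} holds.

For a wide pair, $\|\kappa(B^\circ)\|\le2g$. Let $d_1,d_2$ be the displacements of its two tokens and $\Phi_1,\Phi_2$ their surcharges. If it has $r$ foreign fillers, then for some $\zeta_1,\dots,\zeta_r\in Z_u$,
\[
\delta^\circ=d_1+d_2+\zeta_1+\dots+\zeta_r,\qquad \varphi^\circ\ge\Phi_1+\Phi_2+0.8Rr-R.
\]

Suppose that $r=0$. If the tokens have the same index, then $\delta^\circ=0$ and $\kappa(B^\circ)=0$. Otherwise $|\delta^\circ|\ge g$, which gives the second part of~\eqref{eq:core}. If $\delta^\circ>0$, we may assume that $d_2>0$. Writing $\gamma$ for the color of the first token, (W1) and (W2) give the first part:
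\[
\Phi_1+\Phi_2=2R+\Phi_\gamma(d_1)-\Phi_\gamma(-d_2)\ge2R-\delta^\circ/2.
\]

Suppose that $r\ge1$. We claim that
\[
\Phi_1+\Phi_2+0.8Rr\ge2.1R-|\delta^\circ|/2.
\]
This implies $\varphi^\circ-R\ge0.1R-|\delta^\circ|/2$ and $\loss(B^\circ)\ge0.1R\ge g$, and hence~\eqref{eq:core}. The claim is immediate if $r\ge3$. It follows from (W3) if neither token is a home token. So assume that the first token is a home token, which gives $\Phi_1\ge|d_1|/2$.
\begin{itemize}
\item If $r=2$, Observation~\ref{obs:shifts} gives $|\zeta_1+\zeta_2|\ge100R$. The second token is then not a home token, and the left side is at least $0.7R+1.6R$.
\item If $r=1$, then $d_2+\zeta_1=\delta^\circ-d_1$. By (W4), $\Phi_2\ge1.3R-|\delta^\circ|/2-|d_1|/2$, and the claim follows.
\end{itemize}

We now restore the tiny items. Let $\lambda$ be their total price, which is at least their total weight. Then $\delta=\delta^\circ+\eps\lambda$ and $\varphi\ge\varphi^\circ$, so~\eqref{eq:core} gives
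\begin{equation}\label{eq:restore}
\|\kappa(B)\|\le2\loss(B)+3\lambda.
\end{equation}

For chores, $\lambda\le43F\theta=\chi(B)$, so~\eqref{eq:restore} proves~\eqref{eq:L2}. Also $\ex(B)\ge\ex(B^\circ)\ge(\delta^\circ)^+/2$, which proves~\eqref{eq:L1}.

For goods, the surcharge of a tiny item is at least $0.6$ times its price. If $\delta^\circ\le0$, then $\delta\le-\lambda$, so~\eqref{eq:L1} holds and $\lambda\le\loss(B)$. If $\delta^\circ>0$, then~\eqref{eq:core} gives
\[
\varphi-R\ge-\delta^\circ/2+0.6\lambda=-\delta/2+0.1\lambda.
\]
This proves~\eqref{eq:L1} and shows that $\lambda\le10\loss(B)$. In either case, \eqref{eq:restore} yields~\eqref{eq:L2}. \qed

\section{Conclusion}

We have shown that exact MMS for additive chores or goods can require $n^{\Omega(1/\log\log n)}$ units of subsidy, disposals, or extra copies. The bound holds however the violation is distributed among the agents, so it applies in particular to the exceptional agent of an AMMS allocation. It is an additive bound: the shares in our instances are $\Theta(k)$ and the violation we prove is $\Omega(\sqrt k)$, so it does not give a growing lower bound on the multiplicative AMMS ratio.

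For chores, a gap remains between our bound and the $\tilde O(n^{3/4})$ upper bound of~\cite{LWZ}. The factor $\log\log n$ in our exponent comes only from the size of the modulus in Lemma~\ref{lem:kakeya}, and it is open whether $n^{\Omega(1)}$ disposals can be necessary. Our instances also use many agent types, and it would be useful to know how the optimal bound depends on their number.

\end{document}
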